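# Quantum Sufficient Dimensionality Reduction of Thermal States and Its Application in Phase Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimensionality reduction helps quantum machine learning only if the data have a small description. Thermal states of $n$ interacting qubits appear not to have one, since they have exponentially many relevant principal components. Here we prove that they can nevertheless be reduced almost without loss. One copy of the Gibbs state of a local Hamiltonian with $p$ unknown extensive couplings can be stored in $\frac p2\log_2 n+O(1)$ classical bits and a number of qubits independent of $n$. The whole $n$-qubit state can then be recovered to any fixed accuracy in trace distance. This holds at every positive temperature, on every bounded-degree graph, and uniformly across phase transitions. The memory size is optimal up to an additive constant. When the couplings have an extensive commutator, no amount of classical memory can replace the qubits. Without locality, there are families from which not even one qubit can be removed. As an application, any classifier of thermal phases can be run on the reduced data with an arbitrarily small loss of accuracy.

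## I. INTRODUCTION

States of many-body systems are natural inputs for quantum machine learning. A typical dataset is drawn from a phase diagram: the form of the Hamiltonian is known, while a few couplings and the temperature vary. Each sample occupies many qubits, so one would like to shrink it before it is stored or processed.

The usual tool for dimensionality reduction (DR) is principal component analysis (PCA), which has quantum versions based on phase estimation [1, 2]. Yang *et al.* [3] proposed a version that uses resonant transitions of a probe, and applied it before classifying the phases of the transverse-field Ising model. All these methods need data of low rank. At positive temperature that assumption fails exponentially (Sec. III B; see also [4]). Generic quantum maps give little reduction either [5]. This leaves a basic question: how much memory does a sample from a quantum phase diagram really need?

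Classically the answer comes from sufficient statistics [6]. A sample from a Gibbs distribution with $p$ unknown couplings can be replaced by the $p$ conjugate energies, and the distribution can be regenerated from them. For quantum states, exact sufficiency requires keeping a whole operator algebra [7], which may be the full matrix algebra.

Approximate compression is understood for independent particles. Building on the classical result of Hayashi and Tan [8], Yang, Bai, Chiribella and Hayashi [9] compressed $n$ identical copies from a generic $p$-parameter family into about $\frac p2\log_2n$ bits and qubits. They showed that the quantum part can be made small but cannot be removed. Their proof uses local asymptotic normality of product states. Logarithmic compression is also known for certain tensor-network families [10]. We know of no such result for general interacting Gibbs states, whose fluctuations need not be Gaussian.

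We prove that these states have approximate sufficient statistics of optimal size, with a quantum part that does not grow with $n$. No decay of correlations, translation invariance or commutativity is assumed. The algorithm has two stages. A weak measurement first removes the large fluctuations, including critical ones. The remaining information is carried by finitely many unitaries whose triple commutators tend to zero in operator norm. This algebraic fact takes the place of a central limit theorem, and it lets a probe register of constant size absorb the information.

Several ingredients have precedents. Characterizing sufficiency through the unitaries $\sigma^{it}\rho^{-it}$ is due to Petz [7], and was used asymptotically by Guţă and Jenčová [11]. The nearly canonical algebra of fluctuations in clustering states goes back to [12]. We also use the Gaussian ensemble [13], Følner averaging [14], Kosaki's variational formula [15] and the universal recovery map [16].

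Section II gives the algorithm, its error analysis and the lower bounds. Section III applies it to classification and compares it with PCA. Section IV discusses its limitations.

## II. THE FRAMEWORK OF THE ALGORITHM

### A. Sufficient dimension reduction and its quantum expression

A Hermitian operator on $n$ qubits is *$(k,g)$-local* if it is a sum $\sum_XK_X$ of Hermitian terms supported on sets with $|X|\le k$, and $\sum_{X\ni i}\|K_X\|\le g$ for every qubit $i$. The data are the states
$$
\rho_\theta=\frac{e^{-H_\theta}}{\operatorname{tr}e^{-H_\theta}},\qquad H_\theta=H_0+\sum_{a=1}^p\theta_aV_a,\qquad\theta\in[-1,1]^p. \tag{1}
$$
We assume the following.

* **(A1)** $H_0$ is $(k,g)$-local.
* **(A2)** $V_a=\sum_{Q\in\mathcal Q}v_{a,Q}Q$ with real coefficients $|v_{a,Q}|\le g$. Here $\mathcal Q$ is a set of non-identity Pauli strings of weight at most $k$, and at most $g$ of them act on any one qubit.
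* **(A3)** The couplings are extensive and independent: $2^{-n}\operatorname{tr}(v\cdot V)^2\ge n/g$ for every unit vector $v\in\mathbb R^p$.

The inverse temperature is absorbed into $H_\theta$ and may itself be unknown. Low temperature corresponds to large $g$, and $g$ is arbitrary.

Throughout, $c,C>0$ denote constants that depend only on $p,k,g$, and *local* means $(C,C)$-local. We write $D(\cdot\|\cdot)$ for the relative entropy in nats.

A *reduction with error $\epsilon$* consists of two channels, both independent of $\theta$. The encoder $\mathcal E$ maps $n$ qubits to some classical bits and $q$ qubits. The decoder $\mathcal D$ satisfies
$$
\tfrac12\|\mathcal D\mathcal E(\rho_\theta)-\rho_\theta\|_1\le\epsilon\qquad\text{for all }\theta\in[-1,1]^p. \tag{2}
$$
As in [9], the datum is the mixed state itself. Its purification need not be preserved.

### B. Quantum sufficient dimensionality reduction algorithm

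Fix $\ell\ge1$, put $s=\ell\sqrt n$, and let $\gamma$ be the centered Gaussian density of variance $s^2$. A *weak measurement* of $V_a$ has outcome $y_a\in\mathbb R$ and Kraus operators $\gamma(y_a-V_a)^{1/2}$.

Let $R=n+\max_a\|V_a\|\le Cn$ and $\mathcal B=[-R,R]^p$. Cover $\mathcal B$ by at most $Cn^{p/2}$ disjoint cubic cells of side $s$. Write $z(y)$ for the center of the cell containing $y$.

We will show that the state after the measurements is typically close to $\tau_{\theta-y/s^2}$, where
$$
\tau_\phi=\frac{e^{-K_\phi}}{\operatorname{tr}e^{-K_\phi}},\qquad K_\phi=H_0+\frac1{2s^2}\sum_aV_a^2+\phi\cdot V. \tag{3}
$$
For $y\in\mathcal B$, the parameter $\theta-y/s^2$ lies in $\Phi=[-1-R/n,\,1+R/n]^p$. Because $s^2\ge n$, the Hamiltonians $K_\phi$ with $\phi\in\Phi$ are local, with constants independent of $\ell$.

A table, specified in Sec. II C, assigns to each cell a point $\phi_z$ and unitaries $u_1,\dots,u_m$ of the form $e^{-itK_{\phi_z}}e^{itK_\phi}$. Put $\kappa_{lj}=u_l^\dagger u_j^\dagger u_lu_j$. For a power of two $M$, let $F$ be the set of integer tuples $e=(e_j,e_{lj})$ with $0\le e_j<M$ and $0\le e_{lj}<M^2$ for $j<l$. Define
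$$
U(e)=u_1^{e_1}\cdots u_m^{e_m}\prod_{j<l}\kappa_{lj}^{e_{lj}},\qquad
W_z|\psi\rangle=\frac1{\sqrt{|F|}}\sum_{e\in F}|e\rangle\otimes U(e)|\psi\rangle, \tag{4}
$$
with the last product taken in a fixed order. The first register is the *probe*. It has $m^2\log_2M$ qubits.

> **Algorithm 1: Quantum sufficient dimensionality reduction**
>
> **Inputs:** One copy of $\rho_\theta$, and the table.
>
> *Step 1:* Weakly measure $V_1,\dots,V_p$ in turn, obtaining $y$.
>
> *Step 2:* Record the cell $z=z(y)$. If $y\notin\mathcal B$, record an arbitrary cell.
>
> *Step 3:* Apply $W_z$.
>
> *Step 4:* Discard the $n$ data qubits and $y$.
>
> **Outputs:** The label $z$ and the probe.

**Theorem 1.** *For every $\epsilon>0$ there is $q=q(\epsilon,p,k,g)$ with the following property. For every $n$, every family satisfying (A1)–(A3) has a reduction with error $\epsilon$ that uses at most $\frac p2\log_2n+C$ classical bits and $q$ qubits.*

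The constant $C$ does not depend on $\epsilon$. Hence any quantum memory that grows without bound in $n$, however slowly, gives an error tending to zero.

### C. Errors and complexity of the algorithm

#### 1. Locality estimates

Let $E_i$ average an operator over conjugation by $I,X,Y,Z$ on qubit $i$. Put $\partial_i=\mathrm{id}-E_i$ and $E_X=\prod_{i\in X}E_i$. These maps are commuting idempotents. With $P$ ranging over the Paulis on qubit $i$,
$$
\|A-E_XA\|\le\sum_{i\in X}\|\partial_iA\|,\qquad\|\partial_iA\|\le\max_P\|[P,A]\|\le2\|\partial_iA\|. \tag{5}
$$
Define
$$
N_1(A)=\max_i\|\partial_iA\|,\qquad N_2(A)=\max_i\sum_j\|\partial_i\partial_jA\|\ \ge N_1(A).
$$
The following bounds are of Lieb–Robinson type.

**Lemma 1.** *Let $K$ be local and $\alpha_t(A)=e^{itK}Ae^{-itK}$.*

*(a) $N_2(K)\le C$, $\ \|[K,A]\|\le C\sum_j\|\partial_jA\|\le CnN_1(A)$, and $N_1([K,A])\le CN_2(A)$.*

*(b) $\|\partial_i\alpha_tA\|\le\sum_j(e^{|t|J})_{ij}\|\partial_jA\|$, where $J$ is symmetric with nonnegative entries and row sums at most $C$.*

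*(c) $N_1(\alpha_tA)\le e^{C|t|}N_1(A)$ and $N_2(\alpha_tA)\le e^{C|t|}N_2(A)$.*

*Proof.* Write $\mathcal L_X=i[K_X,\cdot\,]$ and $\mathcal L=\sum_X\mathcal L_X$. The first bound in (a) holds because $\partial_i\partial_jK_X=0$ unless $i,j\in X$. The second follows from $\mathcal L_XE_X=0$ and (5).

The commutator $[\partial_i,\mathcal L_X]$ vanishes if $i\notin X$. If $i\in X$, it annihilates the range of $E_X$ and has norm at most $8\|K_X\|$. Hence
$$
\|[\partial_i,\mathcal L]A\|\le\sum_lJ_{il}\|\partial_lA\|,\qquad J_{il}=8\sum_{X\ni i,l}\|K_X\|.
$$
The identity $\partial_i\mathcal LA=\mathcal L\partial_iA+[\partial_i,\mathcal L]A$ now gives the third bound in (a). Duhamel's formula reads
$$
\partial_i\alpha_tA=\alpha_t\partial_iA+\int_0^t\alpha_{t-x}[\partial_i,\mathcal L]\alpha_xA\,dx.
$$
Taking norms and iterating gives (b), and hence the first half of (c).

For $N_2$, split $[\partial_i\partial_j,\mathcal L]$ according to whether $X$ contains only $i$, only $j$, or both. The same reasoning gives
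$$
\|[\partial_i\partial_j,\mathcal L]A\|\le\sum_lJ_{il}\|\partial_l\partial_jA\|+\sum_lJ_{jl}\|\partial_i\partial_lA\|+CJ_{ij}N_1(A).
$$
The sum over $j$ is at most $CN_2(A)$. Duhamel's formula and Gronwall's inequality finish the proof. ∎

In particular, $\|[A,[K,A]]\|\le Cn$ when $A$ and $K$ are local.

#### 2. The susceptibility is extensive

For a Gibbs state $\tau$ and Hermitian $A$, put $\bar A=A-\operatorname{tr}\tau A$ and
$$
\chi_\tau(A)=\int_0^1\operatorname{tr}(\tau^x\bar A\tau^{1-x}\bar A)\,dx.
$$
When $hA$ is added to the Hamiltonian, the mean of $A$ has derivative $-\chi_\tau(A)$ at $h=0$.

Lower bounds on $\chi$ originate in [17], and a volume-independent bound for finite-range lattice Hamiltonians is proved in [18]. Because (3) contains an all-to-all term, we prove the version we need. The method of filtered local operators is that of [18, 19].

**Lemma 2.** *Let $\tau\propto e^{-K}$ with $K$ local. Let $V_1,\dots,V_p$ satisfy (A2) and (A3), and let $A=v\cdot V$ with $|v|=1$. Then $\chi_\tau(A)\ge cn$.*

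*Proof.* Use the inner product $\langle B,B'\rangle_\tau=\operatorname{tr}(\tau^{1/2}B^\dagger\tau^{1/2}B')$. Its norm satisfies $\|B\|_\tau=\|\tau^{1/4}B\tau^{1/4}\|_2\le\|B\|$. The logarithmic mean dominates the geometric mean, so $\chi_\tau(A)\ge\|\bar A\|_\tau^2$.

Let $f_w$ be the centered Gaussian density of width $w\le1$, and put $B^w=\int f_w(t)\alpha_t(B)\,dt$. Shifting the contour gives
$$
\tau^xB^w\tau^{-x}=\int f_w(t-ix)\alpha_t(B)\,dt,\qquad|f_w(t-ix)|=e^{x^2/2w^2}f_w(t). \tag{6}
$$
If $B$ acts on at most $C$ qubits, then $\|B^w-B\|\le Cw\|B\|$.

We first show that such a $B$ satisfies $\|B\|_\tau\ge c\|B\|$. Normalize $\|B\|=1$, and choose unit vectors on its support with $\langle\xi|B|\zeta\rangle=1$. With $F_j=|j\rangle\langle\xi|$ and $G_j=|\zeta\rangle\langle j|$, we have $I=\sum_jF_jBG_j$, a sum of at most $C$ terms. By (6),
$$
1=\|I\|_\tau\le\sum_j\|F_j^wBG_j^w\|_\tau+Cw\le Ce^{1/(16w^2)}\|B\|_\tau+Cw.
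$$
A small constant $w$ proves the claim.

Now let $P$ range over the $3n$ non-identity single-qubit Paulis, and put $B_P=[P,A]$. By (A2), each $B_P$ has bounded support and norm, and $\sum_P\|\partial_iB_P\|\le C$ for every $i$. Every Pauli string in $A$ anticommutes with at least two of the $P$. So (A3) gives
$$
\sum_P\|B_P\|^2\ge\sum_P2^{-n}\|B_P\|_2^2\ge8n/g,
$$
and therefore $\sum_P\|B_P\|_\tau^2\ge cn$.

Lemma 1(a,b) gives $\|[\alpha_t([K,P]),A]\|\le Ce^{C|t|}$. Integrating, $\|[P^w-P,A]\|\le Cw$. We can thus fix a new small constant $w$ such that the functional
$$
\Gamma(O)=\sum_P\langle B_P,[P^w,O]\rangle_\tau
$$
satisfies $|\Gamma(\bar A)|\ge cn$. By cyclicity of the trace, $\Gamma(O)=\langle S,O\rangle_\tau$, where
$$
S=\sum_P\left(\tau^{-1/2}P^w\tau^{1/2}B_P-B_P\,\tau^{1/2}P^w\tau^{-1/2}\right).
$$

Lemma 1(b) gives $\sum_P\|\partial_i\alpha_tP\|\le3e^{C|t|}$. Together with (5), (6) and the Leibniz rule for commutators, this shows $N_1(S)\le C$. Hence
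$$
\|[P^w,S]\|\le\int f_w(t)\,\|[P,\alpha_{-t}S]\|\,dt\le C,
$$
and so $\|S\|_\tau^2=\Gamma(S)\le Cn$. Cauchy–Schwarz now gives $\|\bar A\|_\tau^2\ge|\Gamma(\bar A)|^2/\|S\|_\tau^2\ge cn$. ∎

#### 3. The state after the weak measurement

Put $r^2=(8+p)\ell^4$. For each cell define
$$
G_z=\Big\{\phi\in\Phi:\ \sum_a\operatorname{tr}\tau_\phi(V_a-z_a)^2\le r^2n\Big\}. \tag{7}
$$
These sets do not depend on $\theta$. The states they describe have fluctuations of order $\sqrt n$, even if $\rho_\theta$ has much larger ones.

**Lemma 3.** *Let $\omega(y)$ be the unnormalized state after Step 1 on input $\rho_\theta$. Then $\|\int\omega(y)\,dy-\rho_\theta\|_1\le C/\ell$. Moreover, there is a function $\mathsf p\ge0$ with $\int\mathsf p\le1$, supported on those $y\in\mathcal B$ for which $\theta-y/s^2\in G_{z(y)}$, such that*
$$
\int\|\omega(y)-\mathsf p(y)\,\tau_{\theta-y/s^2}\|_1\,dy\le C/\ell+p\ell^2/n. \tag{8}
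$$

*Proof.* First consider one measurement of $V=V_a$ on $\rho=e^{-K}/Z$, where $K$ is any local Hamiltonian. Write
$$
\gamma_y=\gamma(y-V),\qquad\omega_y=\gamma_y^{1/2}\rho\,\gamma_y^{1/2},\qquad T_y=Z^{-1}e^{-K+\log\gamma_y}.
$$
The Golden–Thompson inequality gives $\int\operatorname{tr}T_y\,dy\le1$.

Forgetting the outcome gives the channel $\mathcal M(\rho)=\mathbb E\,e^{i\xi V}\rho e^{-i\xi V}$, where $\xi$ is a centered Gaussian of variance $1/(4s^2)$. By Taylor's formula, the energy it deposits is
$$
\operatorname{tr}(\mathcal M\rho-\rho)K\le\frac{\|[V,[V,K]]\|}{8s^2}\le\frac C{\ell^2}.
$$
Data processing for the pair $(\rho,I)$ gives
$$
\int\operatorname{tr}\omega_y(\log\omega_y-\log\gamma_y)\,dy\le\operatorname{tr}\rho\log\rho=-\operatorname{tr}\rho K-\log Z.
$$
Since $\log T_y=-K-\log Z+\log\gamma_y$, it follows that
$$
\int\operatorname{tr}\omega_y(\log\omega_y-\log T_y)\,dy\le\operatorname{tr}(\mathcal M\rho-\rho)K\le C/\ell^2.
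$$
Place the missing mass of $T$ on an extra outcome and apply Pinsker's inequality. This yields
$$
\int\|\omega_y-T_y\|_1\,dy\le C/\ell. \tag{9}
$$

The channel $\mathcal M$ does not decrease entropy, so also $D(\mathcal M\rho\|\rho)\le C/\ell^2$. Thus each of the $p$ channels moves $\rho_\theta$ by at most $C/\ell$. The first assertion follows by the triangle inequality and contractivity.

For the second assertion, define
$$
T^{(a)}(y_1,\dots,y_a)=\frac{1}{\operatorname{tr}e^{-H_\theta}}\exp\Big(-H_\theta+\sum_{a'\le a}\log\gamma(y_{a'}-V_{a'})\Big).
$$
Each has total mass at most one, by repeated use of Golden–Thompson. For outcomes in $[-R,R]$, the operator $T^{(a-1)}$ is proportional to the Gibbs state of a local Hamiltonian, so (9) applies to it. Induction and contractivity give $\int_{\mathcal B}\|\omega-T^{(p)}\|_1\le C/\ell$. Each $y_a$ is distributed as an eigenvalue of $V_a$ plus Gaussian noise. By Chebyshev's inequality, $\omega$ has mass at most $p\ell^2/n$ outside $\mathcal B$.

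Expanding the squares shows that $T^{(p)}(y)=\mathsf t(y)\,\tau_{\theta-y/s^2}$ for a scalar $\mathsf t(y)$. Let $O_y=\sum_a(V_a-y_a)^2/(4s^2)$ and $o(y)=\operatorname{tr}\tau_{\theta-y/s^2}O_y$. The Peierls–Bogoliubov inequality, followed by Golden–Thompson in one variable at a time, gives
$$
\int\mathsf t(y)e^{o(y)}dy\le\int\operatorname{tr}\exp\big(\log T^{(p)}(y)+O_y\big)dy\le2^{p/2}.
$$
So the set $\{o>\ell^2\}$ has $\mathsf t$-mass at most $2^{p/2}e^{-\ell^2}\le C/\ell$. If $y\in\mathcal B$ and $o(y)\le\ell^2$, the sum in (7) is at most $8s^2\ell^2+ps^2\le r^2n$. Take $\mathsf p$ to be the restriction of $\mathsf t$ to these $y$. ∎

#### 4. Transfer to the probe

**Lemma 4.** *Let $K,A_1,A_2,A_3$ be local, let $0<h\le1$, and let $u_j=e^{-it_jK}e^{it_j(K+hA_j)}$ with $|t_j|\le t_0$. Then*
$$
\|[u_1,\ u_2^\dagger u_3^\dagger u_2u_3]\|\le C'nh^3,
$$
*where $C'$ depends only on $t_0$ and the locality constants.*

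*Proof.* Let $u=e^{-itK}e^{it(K+hA)}$ be any such unitary. Let $\alpha$ and $\alpha'$ be the evolutions under $K$ and $K+hA$. Then $u^\dagger Ou=\alpha'_{-t}\alpha_t(O)$, so conjugation by $u$ multiplies $N_1$ by at most $C'$. Also
$$
u^\dagger Ou-O=-ih\int_0^t\alpha'_{-x}\big([A,\alpha_xO]\big)dx.
$$
Lemma 1 therefore gives
$$
\|u^\dagger Ou-O\|\le C'hnN_1(O),\qquad N_1(u^\dagger Ou-O)\le C'hN_2(O). \tag{10}
$$

Replace $t_2$ by a variable $x$. Then $\frac d{dx}u_2=iO_xu_2$, where $O_x=h\alpha_{-x}(A_2)$ and $N_2(O_x)\le C'h$. The unitary $\kappa=u_2^\dagger u_3^\dagger u_2u_3$ equals $I$ at $x=0$ and satisfies
$$
\frac{d\kappa}{dx}=iB_x\kappa,\qquad B_x=u_2^\dagger\big(u_3^\dagger O_xu_3-O_x\big)u_2.
$$
The operator $B_x$ is Hermitian, and $N_1(B_x)\le C'h^2$ by (10).

For a single-qubit Pauli $P$ we have $\frac d{dx}\kappa^\dagger P\kappa=i\kappa^\dagger[P,B_x]\kappa$. So (5) gives $N_1(\kappa)\le C'h^2$. The first bound in (10), with $u=u_1$ and $O=\kappa$, finishes the proof. ∎

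We will have $h=O(n^{-1/2})$, so this bound tends to zero. The unitaries then nearly represent a nilpotent group, and the set $F$ in (4) is a Følner set for that group.

**Lemma 5.** *For every $m$ and $\delta>0$ there are $M$ and $\delta'>0$ with the following property in every dimension. If $\|[u_i,\kappa_{lj}]\|\le\delta'$ for all $i,j,l$, then there are unitaries $\hat u_j$ on the probe such that the isometry $W$ in (4) satisfies*
$$
\|(\hat u_j\otimes I)W-Wu_j\|\le\delta/2,\qquad\|(\hat u_j^\dagger\otimes I)W-Wu_j^\dagger\|\le\delta/2.
$$

*Proof.* Form $e^{(j)}$ from $e$ by adding $1$ to $e_j$, and adding $e_l$ to $e_{lj}$ for each $l>j$. The map $e\mapsto e^{(j)}$ is injective, and it sends at most a fraction $m/M$ of $F$ outside $F$.

We have $u_lu_j=u_ju_l\kappa_{lj}$. If the $\kappa_{lj}$ were central, moving $u_j$ to the left would give $U(e)u_j=U(e^{(j)})$. In general, each exchange of a $\kappa$ with a $u$ or with another $\kappa$ costs at most $4\delta'$. The number of exchanges is bounded in terms of $m$ and $M$. Hence $\|U(e)u_j-U(e^{(j)})\|\le C_{m,M}\delta'$.

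Let $\hat u_j$ be a permutation of $F$ that sends $e^{(j)}$ to $e$ whenever both lie in $F$. Comparing the coefficients of $|e\rangle$ gives
$$
\|(\hat u_j\otimes I)W-Wu_j\|^2\le4m/M+(C_{m,M}\delta')^2.
$$
Choose $M$ large and then $\delta'$ small. Multiplying by $\hat u_j^\dagger\otimes I$ on the left and $u_j^\dagger$ on the right gives the second inequality. ∎

#### 5. Recovery from the probe

The next lemma shows that finitely many unitaries certify a relative entropy, in any dimension.

**Lemma 6.** *For all $b,\eta>0$ there are a finite set $\mathcal T\subset\mathbb R$ and $\delta>0$ with the following property. Let $\rho,\sigma$ be full-rank states with*
$$
\operatorname{tr}\rho(\log\rho-\log\sigma)^2\le b,\qquad\operatorname{tr}\sigma(\log\rho-\log\sigma)^2\le b, \tag{11}
$$
*and put $u_t=\sigma^{it}\rho^{-it}$. Let $\hat\rho,\hat\sigma$ be states and $\hat u_t$ operators on any finite-dimensional space. Suppose that each of the numbers*
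$$
\operatorname{tr}\rho u_t,\qquad\operatorname{tr}\rho u_t^\dagger u_{t'},\qquad\operatorname{tr}\sigma u_tu_{t'}^\dagger\qquad(t,t'\in\mathcal T)
$$
*is within $\delta$ of its hatted counterpart. Then $D(\hat\rho\|\hat\sigma)\ge D(\rho\|\sigma)-\eta$.*

*Proof.* Let $(s_j,|j\rangle)$ and $(r_l,|l'\rangle)$ be the eigenpairs of $\sigma$ and $\rho$. Let $\mu$ place mass $r_l|\langle j|l'\rangle|^2$ at $x=\log(s_j/r_l)$, and put $d\nu=e^xd\mu$. Both are probability measures. By (11), both have second moment at most $b$.

For $\lambda>0$ define
$$
\mathcal J_\lambda(A)=2\operatorname{Re}\operatorname{tr}\rho A-\operatorname{tr}\sigma AA^\dagger-\lambda\operatorname{tr}\rho A^\dagger A,\qquad h_\lambda(x)=\frac1{e^x+\lambda}.
$$
Completing the square in each entry $\langle j|A|l'\rangle$ gives Kosaki's formula in the form
$$
g_\lambda:=\max_A\mathcal J_\lambda(A)=\int h_\lambda\,d\mu,\qquad D(\rho\|\sigma)=\int_0^\infty\Big(g_\lambda-\frac1{1+\lambda}\Big)d\lambda.
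$$
We may assume $D(\hat\rho\|\hat\sigma)<\infty$, and then the same formula holds with hats. It remains to bound $\int_0^\infty(g_\lambda-\hat g_\lambda)\,d\lambda$. Let $\Lambda\ge1$.

*Large $\lambda$.* We have $g_\lambda\le1/\lambda$, and $A=I/(1+\lambda)$ shows $\hat g_\lambda\ge1/(1+\lambda)$. So the range $\lambda>\Lambda$ contributes at most $1/\Lambda$.

*Small $\lambda$.* Since $\hat g_\lambda\ge0$, the range $\lambda<1/\Lambda$ contributes at most
$$
\int\log(1+e^{-x}/\Lambda)\,d\mu\le e^{L_0}/\Lambda+2b/L_0\qquad\text{for any }L_0\ge1.
$$
Fix $L_0$ and then $\Lambda$ so that these two ranges together contribute at most $\eta/2$.

*Intermediate $\lambda$.* For $A=\sum_tc_tu_t$ and $f(x)=\sum_tc_te^{itx}$, we have $\langle j|A|l'\rangle=f(\log(s_j/r_l))\langle j|l'\rangle$. Hence
$$
g_\lambda-\mathcal J_\lambda(A)=\int|f-h_\lambda|^2\,(d\nu+\lambda\,d\mu).
$$
For $1/\Lambda\le\lambda\le\Lambda$, the function $h_\lambda$ is $\Lambda$-Lipschitz with values in $[0,\Lambda]$. Extend its restriction to $[-L,L]$ by reflection to a $4L$-periodic function, and let $f$ be a Fejér mean of the extension.

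Then $0\le f\le\Lambda$ and $|c_t|\le\Lambda$. For any $\eta'>0$, an order depending only on $\Lambda,L,\eta'$ ensures $|f-h_\lambda|\le\eta'$ on $[-L,L]$. Let $\mathcal T$ be the corresponding set of frequencies. Testing $\hat g_\lambda$ with $\sum_tc_t\hat u_t$ gives
$$
g_\lambda-\hat g_\lambda\le(1+\Lambda)\Big(\eta'^2+\frac{\Lambda^2b}{L^2}\Big)+(3+\Lambda)\Lambda^2|\mathcal T|^2\delta.
$$
Choose $L$, $\eta'$ and finally $\delta$ to make this at most $\eta/(2\Lambda)$. ∎

We also use the following consequence of [16, Theorem 2.1] and the Fuchs–van de Graaf inequality. Let $\sigma$ have full rank, let $\mathcal F$ be a channel, and let $\mathcal P$ be their Petz map. Put
$$
\mathcal R^t(X)=\sigma^{-it}\,\mathcal P\big(\mathcal F(\sigma)^{it}X\mathcal F(\sigma)^{-it}\big)\,\sigma^{it}.
$$
With the probability density $\beta_0(t)=\frac\pi2(1+\cosh\pi t)^{-1}$, every state $\rho$ satisfies
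$$
D(\rho\|\sigma)-D(\mathcal F\rho\|\mathcal F\sigma)\ge\frac14\int\beta_0(t)\,\|\rho-\mathcal R^{t/2}\mathcal F\rho\|_1^2\,dt. \tag{12}
$$
Extend $\mathcal R=\int\beta_0(t)\mathcal R^{t/2}dt$ to a channel outside the support of $\mathcal F(\sigma)$. This channel does not depend on $\rho$. If the left side of (12) is at most $\eta$, then $\|\rho-\mathcal R\mathcal F\rho\|_1\le2\sqrt\eta$.

#### 6. Total error and memory

*Proof of Theorem 1.* Fix $\ell$ and $\eta\in(0,1)$, to be chosen in terms of $\epsilon$. Consider a cell with $G_z\ne\emptyset$. The other cells receive arbitrary table entries and decoders.

Write $\langle V\rangle_\phi=\operatorname{tr}\tau_\phi V\in\mathbb R^p$. For $\phi,\phi'\in G_z$,
$$
cn|\phi-\phi'|^2\le(\phi-\phi')\cdot\big(\langle V\rangle_{\phi'}-\langle V\rangle_\phi\big)\le2r\sqrt n\,|\phi-\phi'|. \tag{13}
$$
The lower bound is Lemma 2 integrated along a segment of $\Phi$. The upper bound follows from (7). The middle expression equals $D(\tau_\phi\|\tau_{\phi'})+D(\tau_{\phi'}\|\tau_\phi)$.

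Thus $G_z$ has diameter at most $Cr/\sqrt n$, and these relative entropies are at most $Cr^2$. Up to a scalar, $\log\tau_\phi-\log\tau_{\phi'}$ equals $(\phi'-\phi)\cdot V$. By (7), its variance in either state is at most $Cr^4$. So every such pair satisfies (11) with $b=Cr^4$.

Choose any $\phi_z\in G_z$, and a maximal $\eta/(r\sqrt n)$-separated subset $\mathcal N_z\subset G_z$. A volume bound gives $|\mathcal N_z|\le(Cr^2/\eta)^p$. By (13) and Pinsker's inequality, every $\tau_\phi$ with $\phi\in G_z$ is within $\sqrt{2\eta}$ in trace norm of a state from this net.

Take $\mathcal T$ and $\delta$ from Lemma 6. The table entry for $z$ is the list
$$
e^{-itK_{\phi_z}}e^{itK_\phi},\qquad t\in\mathcal T,\quad\phi\in\mathcal N_z.
$$
Pad it with identities to a length $m$ independent of $n$ and $z$. Up to phases, these unitaries are $\tau_{\phi_z}^{it}\tau_\phi^{-it}$.

Take $M$ and $\delta'$ from Lemma 5. By Lemma 4 with $h=Cr/\sqrt n$, the triple commutators have norm at most $C'r^3/\sqrt n$. This is below $\delta'$ for all $n\ge n_0(\ell,\eta,p,k,g)$.

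Let $\mathcal F_z$ be the channel of Steps 3 and 4. For each $\phi\in\mathcal N_z$, Lemma 5 verifies the hypothesis of Lemma 6 for the pair $\tau_\phi,\tau_{\phi_z}$ and its image under $\mathcal F_z$, with the phases absorbed into $\hat u_t$. Let $\mathcal R_z$ be the recovery channel for $\tau_{\phi_z}$ and $\mathcal F_z$. Applying (12) on the net, and then contractivity, gives
$$
\|\mathcal R_z\mathcal F_z\tau_\phi-\tau_\phi\|_1\le2\sqrt\eta+2\sqrt{2\eta}\le5\sqrt\eta\qquad\text{for all }\phi\in G_z.
$$

The decoder reads $z$ and applies $\mathcal R_z$. Its output is $\int\mathcal R_{z(y)}\mathcal F_{z(y)}\omega(y)\,dy$. By Lemma 3, for every $\theta$,
$$
\|\mathcal D\mathcal E\rho_\theta-\rho_\theta\|_1\le C/\ell+2p\ell^2/n+5\sqrt\eta.
$$
Choose $\ell$ large and $\eta$ small, and enlarge $n_0$, so that this is at most $2\epsilon$ for $n\ge n_0$. For $n<n_0$, store the input unchanged.

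There are at most $Cn^{p/2}$ labels, and $q=\max\{n_0,\,m^2\log_2M\}$ depends only on $\epsilon,p,k,g$. ∎

Given the table, the encoder uses $p$ weak measurements and a constant number of controlled Hamiltonian evolutions, each for a constant time. Table I compares its memory with earlier methods.

**Table I.** Memory needed by quantum reduction methods.

| Method | Data | Memory | Error |
|---|---|---|---|
| PCA-based DR [1–3] | Gibbs states | $\Omega(n)$ qubits | constant |
| Population coding [9] | $n$ independent copies | $(\frac p2+O(\delta))\log_2n$ bits, $O(\delta\log n)$ qubits | inverse polynomial for fixed $\delta>0$ |
| Theorem 1 | one interacting Gibbs state | $\frac p2\log_2n+C$ bits, $q(\epsilon)$ qubits | any fixed $\epsilon$ |

### D. Optimality of the algorithm

**Theorem 2.**

*(a) Assume (A1)–(A3). Every reduction with error $\epsilon<1$ uses at least $\frac p2\log_2n-C_\epsilon$ bits and qubits in total, where $C_\epsilon$ depends only on $\epsilon,p,k,g$.*

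*(b) Assume also that, for some $\theta$, the single operator $i[H_\theta,V_1]$ satisfies (A2) and (A3). Then every reduction with $q=0$ has error at least $c$, however many classical bits it uses.*

*(c) There are absolute constants $p$ and $\epsilon_1>0$ such that, for all large $n$, some family (1) with $H_0=0$ and nonlocal $V_a$ of norm at most $\log3$ has the following property. Every reduction with error $\epsilon_1$ needs $q\ge n$, however many classical bits it uses.*

Parts (a) and (b) extend the lower bounds of [9] to interacting systems. Part (c) contrasts with the classical case, where sufficiency of the energies needs no locality.

*Proof of (a).* We may assume that $n$ is large. Fix $\ell$ so that the right side of (8) is at most $(1-\epsilon)/2$. By Lemma 3 and (13), the estimate $\phi_{z(y)}+y/s^2$ is within $Cr/\sqrt n$ of $\theta$, except with that probability.

This estimate distinguishes the points of a grid of $N\ge c_\epsilon n^{p/2}$ parameters. Applied to the output of any reduction with error $\epsilon$, it still succeeds with probability at least $(1-\epsilon)/2$. A memory of total dimension $d$ lets one identify one of $N$ equally likely messages with probability at most $d/N$. Hence $d\ge(1-\epsilon)N/2$. ∎

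*Proof of (b).* Vary only $\theta_1=x$, and write $H_x$ and $\rho_x$ for the resulting family. Put $V=V_1$. The operator $\dot V=i[H_x,V]$ does not depend on $x$.

Expanding in the eigenbasis of $H_x$ and using $\frac a2\coth\frac a2\le1+\frac{a^2}{12}$ gives Harris's inequality [20]. For Hermitian $A$,
$$
\operatorname{Var}_{\rho_x}A\le\chi_{\rho_x}(A)+\tfrac1{12}\chi_{\rho_x}(i[H_x,A]),\qquad\chi_{\rho_x}(i[H_x,A])=\operatorname{tr}\rho_x[A,[H_x,A]].
$$
The last quantity is at most $Cn$ for local $A$. Therefore $\operatorname{tr}\rho_x\dot V^2\le Cn$ and $\operatorname{Var}_{\rho_x}V\le\chi_{\rho_x}(V)+Cn$.

Let $h=n^{-1/2}$. Since $\int_{-1}^1\chi_{\rho_x}(V)\,dx\le2\|V\|$, averaging gives an $x\in[-1,0]$ for which $\chi(V)\le Cn$ at both ends of $[x,x+h]$ and on average over that interval. Put $\sigma=\rho_x$ and $\rho=\rho_{x+h}$. Their two relative entropies sum to $h\int_x^{x+h}\chi\le C$, and $h^2\operatorname{Var}V\le C$ in both states. So (11) holds with $b=C$.

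Let $\rho(t)=\sigma^{it}\rho\sigma^{-it}$ and $a(t)=\operatorname{tr}\rho(t)\dot V$. Because $\rho$ commutes with $H_x+hV$, we have $\operatorname{tr}\rho[H_x,A]=-h\operatorname{tr}\rho[V,A]$ for every $A$. Lemmas 2 and 1 then give, for $|t|\le1$,
$$
a'(0)=h\chi_\rho(\dot V)\ge c\sqrt n,\qquad|a''(t)|\le h\,\|[V,\alpha_t([H_x,\dot V])]\|\le C\sqrt n,
$$
where $\alpha_t$ is the evolution under $H_x$.

By (10), the evolutions of $\dot V$ under $H_x$ and $H_{x+h}$ differ in norm by at most $C\sqrt n$. Hence $\operatorname{tr}\rho(t)\dot V^2\le Cn$. Cauchy–Schwarz, applied to the distributions of $\dot V$, gives
$$
|a(t)-a(t')|^2\le Cn\,\|\rho(t)-\rho(t')\|_1.
$$
So $\|\rho(t)-\rho(t')\|_1\ge c(t-t')^2$ for $|t|,|t'|\le c$. By the triangle inequality, every fixed state $\omega$ satisfies
$$
\int\beta_0(t)\,\|\rho(t/2)-\omega\|_1^2\,dt\ge c. \tag{14}
$$

If $q=0$, the states $\mathcal E\rho$ and $\mathcal E\sigma$ commute. Then $\mathcal R^t\mathcal E\rho=\sigma^{-it}\omega\sigma^{it}$ with $\omega=\mathcal P(\mathcal E\rho)$. Data processing, (12) and (14) give a constant $c_1>0$ with
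$$
D(\mathcal D\mathcal E\rho\,\|\,\mathcal D\mathcal E\sigma)\le D(\mathcal E\rho\|\mathcal E\sigma)\le D(\rho\|\sigma)-c_1.
$$
Apply Lemma 6 to the decoded states, with $\hat u_t=u_t$ and $\eta=c_1/2$. It contradicts this inequality whenever $2\epsilon\le\delta$. ∎

*Proof of (c).* In this proof all constants are absolute. Put $N=2^n$. Quantum expanders [21] provide, for all large $N$, a constant number of unitaries $U_a$ such that every matrix $A$ satisfies
$$
\sum_a\|[U_a,A]\|_2^2\ge c\left(\|A\|_2^2-|\operatorname{tr}A|^2/N\right).
$$
Take as couplings the operators $-\log(2+\operatorname{Re}U_a)$ and $-\log(2+\operatorname{Im}U_a)$. Each $U_a/N$ is then a linear combination, with bounded coefficients, of three states of the family. So a reduction with error $\epsilon$ has $\|\mathcal D\mathcal E(U_a)-U_a\|_1\le C\epsilon N$.

The channel $\mathcal D\mathcal E$ has Kraus operators $A_j$ of rank at most $2^q$. They satisfy $|\operatorname{tr}A_j|^2\le2^q\|A_j\|_2^2$ and $\sum_j\|A_j\|_2^2=N$. Therefore
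$$
c(1-2^{q-n})N\le\sum_{a,j}\|[U_a,A_j]\|_2^2=\sum_a\left(2N-2\operatorname{Re}\operatorname{tr}U_a^\dagger\,\mathcal D\mathcal E(U_a)\right)\le C\epsilon N.
$$
For small $\epsilon$ this forces $q\ge n$. ∎

## III. APPLICATION IN QUANTUM MACHINE LEARNING

### A. Reduction for arbitrary quantum classifiers

A classifier is a measurement $\{\Pi_j\}$ on the $n$ data qubits. The operators $\mathcal D^\dagger(\Pi_j)$ define a measurement on the label and the probe. By (2), the two outcome distributions differ by at most $\epsilon$ in total variation for every $\theta$.

So every classifier, including an optimal one, is matched to within $\epsilon$ by a measurement on $q$ qubits that depends on the label. The encoder does not need to know the task.

If $N$ copies of a sample are supplied, $\rho_\theta^{\otimes N}$ satisfies (A1)–(A3) on $nN$ qubits with the same constants. All the copies together then fit into $\frac p2\log_2(nN)+C$ bits and the same $q$ qubits, with total error $\epsilon$.

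### B. Reduction for many-body phase classification

Consider the transverse-field Ising model used in [3],
$$
H=-J\sum_{\langle i,j\rangle}Z_iZ_j+h\sum_iX_i,
$$
on a periodic lattice of any fixed dimension and at inverse temperature $\beta$. Let $|\beta J|,|\beta h|\le B$ for an arbitrary constant $B$. This is the family (1) with $H_0=0$, $V_1=B\sum Z_iZ_j$ and $V_2=B\sum X_i$.

Assumptions (A1)–(A3) hold. The commutator $i[V_2,V_1]$ is a nonzero multiple of $\sum(Y_iZ_j+Z_iY_j)$, so Theorem 2(b) also applies. A sample from this phase diagram therefore needs a memory of size $\log_2n\pm O_\epsilon(1)$. A bounded quantum part suffices, and for small $\epsilon$ it cannot be empty. This includes the thermal critical line in two or more dimensions.

PCA cannot achieve this. Apply single-qubit depolarizing noise of strength $x$ to a ground state of a local $H_\theta$ with energy $E_0$. The energy rises by at most $Cxn$. By King's additivity theorem [22], the entropy becomes at least $nh_2(x/2)$, where $h_2$ is the binary entropy. For a small constant $x$, the Gibbs variational principle gives $\log\operatorname{tr}e^{-H_\theta}\ge-E_0+cn$, that is, $\|\rho_\theta\|\le e^{-cn}$. Any subspace carrying half the weight of $\rho_\theta$ thus has dimension at least $e^{cn}/2$.

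At zero temperature, by contrast, low rank follows from Dudley's covering argument for convex bodies [23]. Let $\psi,\psi'$ be unique ground states at $\theta,\theta'$, with gaps at least $\Delta$, and put $\xi=\theta-\langle V\rangle_\psi/n$, with $\xi'$ defined likewise. Adding the excess energy of each state in the other Hamiltonian gives
$$
2\Delta\big(1-|\langle\psi|\psi'\rangle|^2\big)\le(\theta-\theta')\cdot\big(\langle V\rangle_{\psi'}-\langle V\rangle_\psi\big)\le\tfrac n4|\xi-\xi'|^2.
$$
The points $\xi$ lie in a bounded cube. Hence $C(1+n/(\epsilon\Delta))^{p/2}$ of these ground states approximate all the others to infidelity $\epsilon$. The low-rank assumption of [3] is thus justified for ground states with an inverse-polynomial gap, and Theorem 1 supplies its replacement at positive temperature.

## IV. DISCUSSION

A sample from a thermal phase diagram with $p$ extensive couplings has an approximate sufficient statistic of size $\frac p2\log_2n\pm O_\epsilon(1)$, and only a bounded part of it needs to be quantum. Phase transitions do not change this cost. Their large fluctuations can be measured while depositing almost no energy, so they can be stored classically. Locality is what keeps the quantum remainder small, and Theorem 2(c) shows that it cannot be dropped.

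The result has three limitations.

1. The constant $q(\epsilon,p,k,g)$ produced by the proof is very large. We do not obtain the inverse-polynomial error known for independent copies [9].
2. The constants depend on the lowest temperature allowed.
3. The theorem concerns memory. We make no claim that the table can be computed, or the decoder implemented, in polynomial time.

Finding the optimal dependence of $q$ on $\epsilon$ remains open.
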